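# The Primal-Dual Newton Method for Total Variation and Redundant Dictionaries: Cycling, Worst-Case Complexity and Continuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the primal-dual Newton method of Chan, Golub and Mulet, and its variant pdNCG for Compressed Sensing (CS). In experiments the method seems to converge globally with unit steps, and its iteration count seems insensitive to the smoothing parameter $\mu$. We prove that neither property holds in general. With unit steps the method cycles on an open set of total-variation denoising problems, from an open set of starting points. With backtracking, its worst-case iteration count on strongly convex problems has exact order $\mu^{-2/3}$, and one problem in seven variables attains this order. With continuation, $O(\log(1/\mu))$ iterations suffice on strongly convex problems for almost all data.

## 1. Introduction

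Many reconstruction problems in CS and imaging have the form
$$\text{minimize}\quad f_c(x):=c\|W^*x\|_1+\tfrac12\|Ax-b\|^2, \tag{1.1}$$
where $A\in\mathbb R^{m\times n}$, $c>0$, and $W$ is a real or complex $n\times l$ dictionary. Let $K_i$ be the real matrix whose rows are the real and imaginary parts of the $i$th column of $W$, with a zero row omitted. Then $\|W^*x\|_1=\sum_i|K_ix|$. We call $K_i$ a *block*, and a *scalar block* if it has one row.

For isotropic Total Variation (iTV), $x$ is an image. The block of a pixel consists of the forward differences to its right and lower neighbours, where these exist. Denoising is the case $A=I$.

### 1.1. Brief Description of Earlier Work

Newton's method behaves badly on a smoothed version of (1.1) when the smoothing parameter $\mu$ is small. An early remedy was continuation in $\mu$ [4]. Chan, Golub and Mulet [5] proposed instead to introduce a dual variable before linearizing. On the basis of experiments, they reported that the resulting method "seems to be globally convergent". The version with unit primal steps became a textbook algorithm [15, Chapter 8].

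Hintermüller and Stadler [12] developed a semismooth version. Dassios, Fountoulakis and Gondzio [7] adapted the method to coherent and redundant dictionaries under the name pdNCG. They use backtracking, establish convergence for each fixed $\mu$, and add continuation as a heuristic. The complexity bound of [9], for $W=I$, has constants that grow like powers of $1/\mu$. Later work provides uniform preconditioners [14] and globalizations of other Newton iterations [1, 2]. To our knowledge, it has remained open whether the method of [5] needs a line search, and whether its iteration count really depends on $\mu$.

### 1.2. Conditions on the Problem

Two conditions are used in Section 6. Let $x_c$ solve (1.1) and put $\mathcal N:=\{i:K_ix_c=0\}$. The first condition, also assumed in [7], is
$$\operatorname{Ker}A\cap\bigcap_{i\in\mathcal N}\operatorname{Ker}K_i=\{0\}. \tag{1.2}$$
The second is strict complementarity: there is $g^*$ such that
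$$A^\top(Ax_c-b)+c\sum_iK_i^\top g_i^*=0,\qquad |g_i^*|<1\ \ (i\in\mathcal N),\qquad g_i^*=\frac{K_ix_c}{|K_ix_c|}\ \ (i\notin\mathcal N). \tag{1.3}$$

If $A$ has full column rank, then (1.2) is trivial and (1.3) holds for almost every $b$. Indeed, for a convex function $F$ and almost every $v$, each minimizer $x$ of $F-v^\top(\cdot)$ satisfies $v\in\operatorname{ri}\partial F(x)$ [8]. Apply this to $F=c\|W^*\cdot\|_1+\frac12\|A\cdot\|^2$ and $v=A^\top b$, and recall that linear maps commute with taking relative interiors.

### 1.3. Contribution

First, we answer the question of global convergence negatively in its original setting, iTV denoising (Theorem 4.4). With the projected dual update of [7], the unit-step method cycles on images of $2\times4$ pixels. With the damped dual update of [5], it cycles on $2\times12$ pixels, whatever rule selects the dual step length. Both examples extend to all larger images and persist under perturbation of the data and the starting point.

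Second, we determine the worst-case cost of pdNCG with backtracking. On one fixed problem it needs $\Omega(\mu^{-2/3})$ iterations to reach a fixed accuracy, for every choice of the line-search parameters (Theorem 5.2). On every problem with $A$ of full column rank, $O(\mu^{-2/3})$ iterations suffice (Theorem 5.5).

Third, under (1.2) and (1.3), continuation reduces the count to $O(\log(1/\mu))$ (Theorem 6.1). This covers underdetermined $A$, and it covers the problem of Theorem 5.2.

Linear systems are solved exactly throughout. The negative results concern worst-case starting points. For iTV we do not claim that the method fails from $x^0=b$, although it can do so for other dictionaries (Remark 4.5).

### 1.4. Format of the Paper and Notation

Sections 2 and 3 describe the smoothing and the method. Section 4 constructs the cycles, Section 5 proves the complexity bounds, and Section 6 treats continuation.

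Both $|\cdot|$ and $\|\cdot\|$ denote Euclidean norms, and $\operatorname{sym}(H):=(H+H^\top)/2$. The letter $C$ and the $O(\cdot)$ notation denote constants that may change from line to line. They may depend on the problem and the line-search parameters, but never on $\mu$ or on the iterate.

## 2. Regularization by Pseudo-Huber

Let $\psi(y):=(\mu^2+|y|^2)^{1/2}-\mu$, and define
$$f_c^\mu(x):=c\sum_i\psi(K_ix)+\tfrac12\|Ax-b\|^2,\qquad e_\mu(x):=f_c^\mu(x)-\min f_c^\mu .$$
Since $|y|-\mu\le\psi(y)\le|y|$, we have
$$f_c-cl\mu\le f_c^\mu\le f_c. \tag{2.1}$$
Write $d:=(\mu^2+|y|^2)^{1/2}$ and $u:=y/d$. Then $\nabla\psi(y)=u$ and $\nabla^2\psi(y)=(I-uu^\top)/d$. We need two elementary estimates.

**Lemma 2.1.** *For all $y$ and $v$:*

*(a) $\psi(y+v)\le\psi(y)+u^\top v+|v|^2/(2d)$.*

*(b) If $|\beta v|\le d/2$, then $v^\top\nabla^2\psi(y+\beta v)v\le8\,v^\top\nabla^2\psi(y)v$.*

*Proof.* Part (a) is the inequality $d'\le(d'^2+d^2)/(2d)$ for $d'=(\mu^2+|y+v|^2)^{1/2}$. For (b), observe that
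$$d^3\,v^\top\nabla^2\psi(y)v=\mu^2|v|^2+|y|^2|v|^2-(y^\top v)^2 .$$
Replacing $y$ by $y+\beta v$ leaves the right-hand side unchanged and decreases $d$ by a factor of at most two. ∎

## 3. Primal-Dual Newton Method

Let $y_i:=K_ix$, with the corresponding $d_i$ and $u_i$. The method linearizes the optimality conditions in the form
$$A^\top(Ax-b)+c\sum_iK_i^\top g_i=0,\qquad d_ig_i=y_i .$$
The dual variable is kept in $\mathcal G:=\{g:|g_i|\le1\text{ for all }i\}$. At a point $(x,g)$ put
$$H_i:=\frac{I-g_iu_i^\top}{d_i},\qquad \hat B:=A^\top A+c\sum_iK_i^\top\operatorname{sym}(H_i)K_i ,$$
and compute
$$\hat B\Delta x=-\nabla f_c^\mu(x),\qquad \tilde g_i:=u_i+H_iK_i\Delta x . \tag{3.1}$$
For a scalar block we write $h_i$ instead of $H_i$. Two dual updates are in use.

* **Rule (P)** [7]: $g^+=\Pi\tilde g$, where $\Pi$ is the projection onto $\mathcal G$.
* **Rule (L)** [5, 15]: $g^+=g+\sigma(\tilde g-g)$, with a step length $\sigma\ge0$ such that $g^+\in\mathcal G$. We allow any such $\sigma$.

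The *unit-step method* sets $x^+=x+\Delta x$. The method *pdNCG* uses rule (P) and sets $x^+=x+\alpha\Delta x$. Here $\alpha$ is the largest of $1,\tau_1,\tau_1^2,\dots$ satisfying
$$f_c^\mu(x+\alpha\Delta x)\le f_c^\mu(x)-\tau_2\alpha\lambda^2,\qquad \lambda^2:=\Delta x^\top\hat B\Delta x, \tag{3.2}$$
with parameters $\tau_1\in(0,1)$ and $\tau_2\in(0,1/2)$.

The next lemma compares $\hat B$ with the Hessian.

**Lemma 3.1.** *For $g\in\mathcal G$,*
$$\frac{\mu^2}{2d_i^3}I\preceq\tfrac12\nabla^2\psi(y_i)\preceq\operatorname{sym}(H_i)\preceq\frac2{d_i}I .$$

*Proof.* We have $d_iv^\top H_iv\ge|v|^2-|v||u_i^\top v|\ge\frac12\big(|v|^2-(u_i^\top v)^2\big)$. This is the middle inequality. The outer ones follow from $1-|u_i|^2=\mu^2/d_i^2$ and $|g_i|,|u_i|\le1$. ∎

## 4. Convergence Analysis for Unit Steps

In this section $A=I$, so $\hat B\succeq I$. The step (3.1) therefore makes sense also for $\mu=0$ wherever all $y_i\ne0$, and it is jointly continuous there in $(x,g,b,\mu)$.

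We show that, near a degenerate solution, the method imitates the primal-dual active-set iteration [11]. That iteration is known to cycle for some matrices [3, 6]. The work lies in proving the imitation, in controlling the dual update, and in producing a bad matrix from an image.

### 4.1. An Active-Set Cycle

Let $Q$ be symmetric positive definite and $p$ a vector, both indexed by a set $\mathcal D$. For $P\subseteq\mathcal D$, let $(\eta^P,\zeta^P)$ be the unique solution of
$$\zeta=p+Q\eta,\qquad \eta_i=0\ \ (i\in P),\qquad \zeta_i=0\ \ (i\notin P).$$
The successor of $P$ is
$$P^+:=\{i\in P:\zeta_i^P>0\}\cup\{i\notin P:\eta_i^P<0\}.$$
A *strict cycle* consists of three nonempty sets that succeed one another cyclically, have empty common intersection, and for which none of the tested numbers is zero. A strict cycle persists under small perturbations of $Q$ and under positive scaling of $Q$.

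**Lemma 4.1.** *The sets $\{1,2,3\}\to\{3\}\to\{2\}$ form a strict cycle for*
$$Q_0=\begin{pmatrix}59412&59508&-96\\59508&59610&-95\\-96&-95&6\end{pmatrix},\qquad p_0=\begin{pmatrix}-15\\-1\\1\end{pmatrix}.$$

*Proof.* Positive definiteness follows from (4.3) below. Let $D=347256$. Substitution verifies the following solutions.

| $P$ | $D\eta^P$ | $D\zeta^P$ |
|---|---|---|
| $\{1,2,3\}$ | $(0,0,0)$ | $D(-15,-1,1)$ |
| $\{3\}$ | $(834642,-833208,0)$ | $(0,0,-623616)$ |
| $\{2\}$ | $(-6,0,-57972)$ | $(0,4803036,0)$ |

The signs give the stated successors. ∎

### 4.2. The Method Near a Degenerate Solution

Fix $\bar x$ and let $\mathcal D:=\{i:K_i\bar x=0\}$. Assume that the blocks in $\mathcal D$ are scalar and linearly independent, and collect them as the rows of a matrix $K$. Put $\bar g_i:=1$ for $i\in\mathcal D$. For $i\notin\mathcal D$ put
$$\bar g_i:=\frac{K_i\bar x}{|K_i\bar x|},\qquad \bar H_i:=\frac{I-\bar g_i\bar g_i^\top}{|K_i\bar x|}.$$
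Define
$$\bar B:=I+c\sum_{i\notin\mathcal D}K_i^\top\bar H_iK_i,\qquad Q:=(K\bar B^{-1}K^\top)^{-1}. \tag{4.1}$$

Suppose that $(Q,p)$ has a strict cycle. For small $\delta>0$ we use the data
$$b:=\bar x+c\sum_iK_i^\top\bar g_i-\delta K^\top p. \tag{4.2}$$
For a set $P$ in the cycle, call $(x,g)\in\mathbb R^n\times\mathcal G$ *$P$-admissible* if the following hold at $\mu=0$:

1. $\|x-\bar x\|\le\delta^{3/4}$ and $\|g-\bar g\|\le\delta^{3/4}$.
2. $y_i\ne0$ and $h_i\ge\delta^{-3/4}$ for $i\in P$.
3. $y_i>0$ and $g_i=1$ for $i\in\mathcal D\setminus P$.
4. $g_i\ge1-\delta^2$ for $i\in P\cap P^+$.

The following lemma shows that one Newton step performs one active-set step. Its constants do not depend on $\delta$.

**Lemma 4.2.** *Let $\mu=0$, let $\delta$ be small, and let $(x,g)$ be $P$-admissible. Put $x^+=x+\Delta x$ and $y^+=Kx^+$. Then both $(x^+,\Pi\tilde g)$ and $(x^+,\bar g)$ are $P^+$-admissible, and all inequalities in conditions 1–4 are strict. Moreover:*

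*(a) For $i\in\mathcal D\setminus P$, we have $\tilde g_i=1$ and $|y_i^+|\ge\delta/C$.*

*(b) For $i\in P$, we have $c(1-\tilde g_i)=\delta\zeta_i^P+O(\delta^{3/2})$ and $|y_i^+|\ge\delta|y_i|/C$.*

*(c) For $i\in\mathcal D$, we have $y_i^+<0$ exactly when $i\in P^+$. Also $\|\nabla f_c(x^+)\|\ge1/C$.*

*Proof.* Put $w:=x^+-\bar x$, and $z_i:=c(1-\tilde g_i)$ for $i\in\mathcal D$. The first equation in (3.1) reads
$$x^+-b+c\sum_iK_i^\top\big(u_i+\operatorname{sym}(H_i)K_i\Delta x\big)=0 .$$
For $i\notin\mathcal D$, Taylor expansion gives
$$u_i=\bar g_i+\bar H_iK_i(x-\bar x)+O(\delta^{3/2}),\qquad H_i=\bar H_i+O(\delta^{3/4}).$$
Hence both $\tilde g_i$ and the term in parentheses equal $\bar g_i+\bar H_iK_iw+O(\delta^{3/2}+\delta^{3/4}\|w\|)$. By (4.2),
$$\bar Bw=K^\top(z-\delta p)+O(\delta^{3/2}+\delta^{3/4}\|w\|).$$

For $i\in\mathcal D$ we have $u_i^2=1$, so $\tilde g_i=g_i+h_iy_i^+$. If $i\notin P$, then $h_i=0$ and $z_i=0$. If $i\in P$, then
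$$K_iw=y_i^+=\frac{\tilde g_i-g_i}{h_i}=O(\delta^{3/2}+\delta^{3/4}|z_i|).$$
Without the error terms, these equations form a fixed nonsingular linear system for $(w,z)$. Eliminating $w$ from it gives $z=\delta p+QKw$. For small $\delta$ the errors can be absorbed, and we obtain
$$w=O(\delta),\qquad \tilde g-\bar g=O(\delta),\qquad (y^+,z)=\delta(\eta^P,\zeta^P)+O(\delta^{3/2}).$$
This proves (a), the expansion in (b), and the sign claim for $i\notin P$.

If $i\in P\setminus P^+$, then $\tilde g_i\ge1+\delta/C$, so $y_i^+>0$ and $(\Pi\tilde g)_i=1$. If $i\in P\cap P^+$, then condition 4 gives $\tilde g_i-g_i\le-\delta/C$, so $y_i^+<0$. In both cases $h_i\le2/|y_i|$ yields the lower bound in (b).

Conditions 1 and 3 now hold for either new dual variable $g^+$. For $i\in P^+$, the new weight is $(1+g_i^+)/|y_i^+|\ge1/(C\delta)$, which gives condition 2. An index in $P^+\cap P^{++}$ is not in $P$. Its new dual value is therefore $1$, which gives condition 4.

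Finally, $\nabla f_c(x^+)=-2c\sum_{i\in P^+}K_i^\top+O(\delta)$, and this sum is nonzero. ∎

The proof applies unchanged if $\operatorname{sym}(H_i)$ is replaced by $H_i$ in $\hat B$.

### 4.3. Cycling in Isotropic Total-Variation Denoising

We next produce the matrix $Q_0$ from an image.

**Lemma 4.3.** *Consider iTV on a grid with at least $2$ rows and at least $4q$ columns. One can choose $c$ and $\bar x$ so that $\mathcal D$ consists of $3q$ independent scalar blocks, and $7Q$ is arbitrarily close to the block-diagonal matrix with $q$ copies of $Q_0$.*

*Proof.* Place $q$ disjoint $2\times4$ patches in the bottom two rows. Name the pixels of a patch, and assign their values in $\bar x$, as follows:
$$\begin{pmatrix}t_0&t_1&t_2&t_3\\s_0&s_1&s_2&s_3\end{pmatrix},\qquad \begin{pmatrix}T&1&1&-99\\0&0&0&0\end{pmatrix}.$$
Give the remaining pixels the value zero. Then label the patches and the remaining pixels with distinct integers, and add to each pixel $R$ times its label.

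For large $R$, the set $\mathcal D$ consists exactly of the differences $\eta_j=s_j-s_{j-1}$, $j=1,2,3$, in each patch. These blocks are scalar because they lie in the bottom row. Other scalar blocks have $\bar H_i=0$. A two-row block satisfies $\bar H_i\to0$ as $R\to\infty$, unless it belongs to $t_0$, $t_1$ or $t_2$. Thus the patches decouple in the limit.

Consider one patch. A vector lies in the kernel of $\bar H_iK_i$ when its gradient at pixel $i$ is parallel to that of $\bar x$. For the three remaining blocks this means
$$t_1-s_0=\frac{t_0-s_0}{T},\qquad t_2-s_1=t_1-s_1,\qquad t_3-s_2=-99(t_2-s_2).$$
As $c\to\infty$, the matrix $\bar B^{-1}$ tends to the orthogonal projector onto this subspace. As $T\to\infty$, the subspace tends to
$$V=\{t_1=t_2=s_0,\ \ t_3=100s_2-99s_0\}.$$

Since $K$ maps $V$ onto $\mathbb R^3$, the limit of $\eta^\top Q\eta$ is $\min\{\|\xi\|^2:\xi\in V,\ K\xi=\eta\}$. The minimizer has $t_0=0$. Its other seven entries are $s_0+a_j$, where
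$$a=\big(0,\ 0,\ 0,\ \eta_1,\ \eta_1+\eta_2,\ \eta_1+\eta_2+\eta_3,\ 100(\eta_1+\eta_2)\big).$$
Minimizing over $s_0$ and multiplying by $7$ gives
$$7\sum_ja_j^2-\Big(\sum_ja_j\Big)^2=\eta^\top Q_0\eta. \tag{4.3}$$
It remains to choose $T$, then $c$, and then $R$ sufficiently large. ∎

We can now prove the main result of this section.

**Theorem 4.4.** *Consider iTV denoising with any $c>0$ on a grid with at least two rows. In each case below there are $\mu_0>0$, a nonempty open set of images $b$, and a nonempty open set $U$ with the following property. For all these $b$ and all $0<\mu\le\mu_0$, the unit-step method satisfies*
$$\liminf_{k\to\infty}\|\nabla f_c^\mu(x^k)\|>0,$$
*and the signs of three pixel differences eventually repeat with period three.*

*(a) The grid has at least $4$ columns, rule (P) is used, $x^0\in U$ and $g^0=0$.*

*(b) The grid has at least $12$ columns, rule (L) is used with arbitrary feasible step lengths, and $(x^0,g^0)\in U$.*

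*Proof.* The iteration commutes with a common scaling of $(x,b,c,\mu)$, so it suffices to treat one value of $c$. Take $c$ and $\bar x$ from Lemma 4.3, let $p$ consist of $q$ copies of $p_0$, and fix a small $\delta$ in (4.2).

Every index lies outside at least one set of the cycle. By Lemma 4.2(a) and (b), three consecutive steps from an admissible point at $\mu=0$ therefore end with
$$|y_i|\ge\delta^3/C>\delta^4\qquad(i\in\mathcal D). \tag{4.4}$$

(a) Take $q=1$. Let $\Omega$ be the compact set of $\mathcal D$-admissible points with $|y_i|\ge\delta^4$ for $i\in\mathcal D$. Condition 3 is vacuous for $P=\mathcal D$. Hence, at $\mu=0$, three steps map $\Omega$ into its interior relative to $\mathbb R^n\times\mathcal G$.

To enter $\Omega$, choose $x^0=\bar x+O(\delta^2)$ with $Kx^0=\delta^2\mathbf 1$, and $g^0=0$. Then
$$\nabla f_c(x^0)=\delta K^\top p+O(\delta^2),\qquad \hat B=B_0+c\delta^{-2}K^\top K,\qquad I\preceq B_0\preceq CI.$$
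Write $\Delta x=-\delta^3K^\top(KK^\top)^{-1}p/c+v$. Then $\hat Bv=O(\delta^2)$. This gives first $v=O(\delta^2)$ and then $Kv=O(\delta^4)$. Consequently, for $i\in\mathcal D$,
$$\tilde g_i=1-\delta p_i/c+O(\delta^2),\qquad y_i^+=\delta^2\tilde g_i,$$
while $\tilde g_i=\bar g_i+O(\delta^2)$ for $i\notin\mathcal D$.

The first iterate is therefore $\{3\}$-admissible, with $h_3$ of order $1/\delta$. By Lemma 4.2, two further steps lead to the interior of $\Omega$, with $|y_i|\ge\delta^2/C$.

By compactness and continuity, both the entry into $\Omega$ and the return to $\Omega$ persist for nearby $x^0$ and $b$ and all small $\mu$. So do the signs and the gradient bound in Lemma 4.2(c).

(b) Take $q=3$, and use the strict cycle in which the three patches are in three different phases. Fix a set $P$ in this cycle. Let $\Omega'$ be the compact set of those $x$ for which $(x,\bar g)$ is $P$-admissible and $|y_i|\ge\delta^4$ on $\mathcal D$. With $\mu=0$ and the dual variable held at $\bar g$, Lemma 4.2 and (4.4) show that three steps map $\Omega'$ into its interior.

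Let $J$ contain the first index of each patch. At each step exactly one patch is in phase $\{1,2,3\}$, and its first index has $\tilde g_i\ge1+\delta/C$. The other two indices in $J$ have $\tilde g_i=1$.

By compactness, there are $\gamma,\rho>0$ such that the following holds for nearby $b$ and small $\mu$. Three steps from $\Omega'$, taken with any feasible dual variables within distance $\rho$ of $\bar g$, return to $\Omega'$. They preserve the conclusions of Lemma 4.2(c), and each of them satisfies
$$\sum_{i\in J}(\tilde g_i-1)\ge\gamma,\qquad \|\tilde g-g\|\le1 .$$

It remains to show that rule (L) keeps the dual variable this close to $\bar g$. Put $Z_k:=\sum_{i\in J}(1-g_i^k)$. Feasibility gives $Z_k\ge0$. As long as the dual iterates stay within $\rho$ of $\bar g$,
$$Z_{k+1}=Z_k-\sigma_k\sum_{i\in J}(\tilde g_i^k-g_i^k)\le Z_k-\gamma\sigma_k .$$
Thus $\sum_{j\le k}\sigma_j\le Z_0/\gamma$, and
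$$\|g^{k+1}-\bar g\|\le(1+3/\gamma)\|g^0-\bar g\|.$$
If $x^0\in\operatorname{int}\Omega'$ and $g^0\in\operatorname{int}\mathcal G$ makes the right-hand side less than $\rho$, induction completes the proof. ∎

**Remark 4.5.** With one more atom in the dictionary, case (a) occurs when the method starts at the data. Add a variable $\omega$ and the scalar block $a^\top x+\omega$, where $a=(x^0-b)/c$. Use $(x^0,R)$ as both the data and the primal starting point. For bounded $x$ and $|\omega-R|\le2c$, the new block has $u\to1$ and $h\to0$ uniformly as $R\to\infty$. The step then tends to the old step for the data $b$, together with $\omega^+=R-c$. Hence the trapping argument applies for large $R$.

## 5. Iteration Complexity with Backtracking

Backtracking restores convergence for each fixed $\mu$. We now determine its cost.

### 5.1. Lower Bound

We make six variables oscillate at the scale $\mu^{2/3}$. They force the line search to take short steps, which delays a seventh variable. The problem is built around a prescribed orbit, in the spirit of the counterexamples in [10, 13].

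On $\mathbb R^6$ define
$$Sy:=(y_2,y_3,-y_1,\ y_5,y_6,-y_4),$$
so that $S^3=-I$ and $S-I$ is invertible. Put
$$v:=(-1,0,0,1,-2,0),\qquad \gamma:=(1,9,-2,1,1,-4),\qquad \xi^*:=\tfrac12(1,-1,-1,1,3,-1).$$
Direct calculation gives
$$(S-I)\xi^*=v,\qquad \gamma^\top v=-2,\qquad (S\gamma)^\top v=(S^2\gamma)^\top v=0 .$$

Let $E$ be the orthogonal projector onto $\operatorname{span}\{v,Sv,S^2v\}^\perp$, and set
$$M:=E+\tfrac12\sum_{j=0}^2(S^j\gamma)(S^j\gamma)^\top .$$
Then $M$ commutes with $S$, and $Mv=-\gamma$. It is also positive definite. Indeed, $y^\top My=0$ forces $y=\sum_ja_jS^jv$ and $0=(S^j\gamma)^\top y=-2a_j$.

Our problem has the variable $x=(y,x_7)$ and the data
$$W=I_7,\qquad c=1,\qquad A=\operatorname{diag}(M^{1/2},1),\qquad b=(0,\dots,0,6). \tag{5.1}$$
Its solution is $(0,\dots,0,5)$, and it satisfies (1.2) and (1.3). The equations (3.1) for the first six variables decouple from the seventh:
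$$(M+\operatorname{diag}(h))\Delta y=-(My+u),\qquad \tilde g=-M(y+\Delta y). \tag{5.2}$$

The next lemma gives an exact periodic orbit for a small constant step $\alpha$.

**Lemma 5.1.** *If $\alpha$ and $\kappa:=\mu^2/\alpha^3$ are sufficiently small, there are $y\in\mathbb R^6$ and $g\in[-1,1]^6$ such that*
$$y+\alpha\Delta y=Sy,\qquad \Pi\tilde g=Sg,\qquad y/\alpha=\xi^*+O(\alpha+\kappa),\qquad \Delta y=v+O(\alpha+\kappa).$$

*Proof.* Write $y=\alpha\xi$, and consider the compact convex set
$$\|\xi-\xi^*\|_\infty\le\tfrac14,\qquad g_1=g_3=g_4=g_5=1,\qquad g_2,g_6\in[0,1].$$
Since $h\ge0$, equation (5.2) shows that $\Delta y$ and $\tilde g$ are bounded on this set.

For $i\in F:=\{1,4,5\}$ we have $y_i>0$, $1-u_i=O(\kappa\alpha)$ and $h_i=(1-u_i)/d_i=O(\kappa)$. Hence $\tilde g_i=1+O(\kappa)$, and so $(M\Delta y)_i=-1+O(\alpha+\kappa)$.

For $i\notin F$ we have $y_i<0$ and $h_i\ge1/d_i\ge1/(C\alpha)$. Hence $\Delta y_i=(\tilde g_i-u_i)/h_i=O(\alpha)$.

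The vector $v$ vanishes outside $F$ and satisfies $(Mv)_i=-1$ on $F$. The principal submatrix $M_{FF}$ is invertible, so
$$\Delta y=v+O(\alpha+\kappa),\qquad \tilde g=\gamma+O(\alpha+\kappa).$$
In addition, $\tilde g_4-1=(1-u_4)(\Delta y_4/d_4-1)>0$. Therefore $S^{-1}\Pi\tilde g$ has the form $(1,*,1,1,1,*)$, with both starred entries in $[0,1]$.

It follows that the continuous map
$$(\xi,g)\mapsto\big((S-I)^{-1}\Delta y,\ S^{-1}\Pi\tilde g\big)$$
sends the set into itself. Brouwer's theorem gives a fixed point, and this point has the required properties. ∎

We now show that the line search selects exactly this step.

**Theorem 5.2.** *For every $\tau_1\in(0,1)$ and $\tau_2\in(0,1/2)$ there are $\varepsilon_0,\mu_0,C>0$ with the following property. For every $0<\mu\le\mu_0$ there is a starting point, with $\|x^0\|\le6$ and $g^0\in\mathcal G$, from which pdNCG on problem (5.1) satisfies*
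$$e_\mu(x^k)\ge\varepsilon_0\qquad\text{for all }k\le\mu^{-2/3}/C.$$

*Proof.* Choose $0<r_1<r_2$ such that
$$2\tau_2<(1-\tau_2)r^2<2\tau_2+4(1-\tau_1)\qquad\text{for }r\in[r_1,r_2]. \tag{5.3}$$
Note that $r_2<\sqrt{10}$. Fix a small $\kappa_0>0$, and let $\alpha$ be the smallest power of $\tau_1$ with $\mu^2/\alpha^3\le\kappa_0$. Then $\alpha\le C\mu^{2/3}$.

Start the first six variables at the point given by Lemma 5.1. Start the seventh at $x_7=5-r_2$, with $g_7=1$. The equations (5.2) are equivariant under the signed permutation $S$, and the objective is invariant under it. So, as long as the step $\alpha$ is selected, the first six variables pass through $(S^ky,S^kg)$. They make the same contribution to (3.2) at every iteration.

Suppose that $r:=5-x_7\in[r_1,r_2]$ and $g_7\ge1-\mu^2$. Then $x_7>1$, so $u_7\ge1-\mu^2$, $h_7=O(\mu^2)$ and $\Delta x_7=r+O(\mu^2)>0$. Since $\tilde g_7\ge u_7$, the bound on $g_7$ is preserved. Moreover,
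$$\lambda^2=-\nabla f_c^\mu(x)^\top\Delta x=2+r^2+O(\alpha+\kappa).$$

Define $\varphi(\beta):=f_c^\mu(x+\beta\Delta x)-f_c^\mu(x)+\tau_2\beta\lambda^2$. For $\theta\ge1$ we have $\|\xi^*+\theta v\|_1-\|\xi^*\|_1=4\theta-4$. Using also $\mu/\alpha=\sqrt{\kappa\alpha}$, we obtain, for $\theta\in\{1,1/\tau_1\}$,
$$\frac{\varphi(\theta\alpha)}{\alpha}=\big(4+2\tau_2-(1-\tau_2)r^2\big)\theta-4+O(\alpha+\kappa).$$
If $\kappa_0$ and then $\mu_0$ are small enough, (5.3) gives $\varphi(\alpha)<0<\varphi(\alpha/\tau_1)$. The function $\varphi$ is convex and $\varphi(0)=0$. Hence all larger trial steps are rejected, and $\alpha$ is accepted.

Each iteration decreases $r$ by at most $4\alpha$. Therefore $r\ge r_1$ for all $k\le(r_2-r_1)/(4\alpha)$. For these $k$, the seventh variable alone gives $e_\mu(x^k)\ge r_1^2/2-O(\mu)\ge r_1^2/4$. ∎

The method is invariant under invertible linear changes of variables. Substituting $x'=Ax$ gives the same example with the identity as measurement matrix. Thus a restricted isometry assumption on $A$ cannot by itself exclude this behaviour.

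### 5.2. Upper Bound

In this subsection $A$ has full column rank, $W$ is arbitrary, and $0<\mu\le1$. We first bound the decrease in one iteration.

**Lemma 5.3.** *Every iteration of pdNCG satisfies*
$$f_c^\mu(x)-f_c^\mu(x^+)\ge C^{-1}\min\{\lambda^2,\ \mu^{2/3}\lambda\}.$$

*Proof.* The rank assumption gives $|K_i\Delta x|\le C\lambda$. Lemma 3.1 gives $|K_i\Delta x|\le C\lambda d_i^{3/2}/\mu$. Hence
$$\frac{|K_i\Delta x|}{d_i}\le C\lambda\min\Big\{\frac1{d_i},\frac{\sqrt{d_i}}\mu\Big\}\le C\lambda\mu^{-2/3}.$$
For $0\le\beta\le\mu^{2/3}/(2C\lambda)$, Lemmas 2.1(b) and 3.1 now yield
$$f_c^\mu(x+\beta\Delta x)\le f_c^\mu(x)-\beta\lambda^2+8\beta^2\lambda^2 .$$
Such a step satisfies (3.2) if also $\beta\le1/16$. Thus $\alpha\ge\tau_1\min\{1/16,\ \mu^{2/3}/(2C\lambda)\}$, and (3.2) gives the claim. ∎

Lemma 5.3 alone is not enough, because $\lambda$ can be small near a kink far from the solution. The next lemma shows that this can happen only near finitely many objective values. It is analogous to the quantitative Sard theorem [16].

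For $I\subseteq\{1,\dots,l\}$, let $X_I:=\{x:K_ix=0\text{ for }i\in I\}$ and $v_I:=\min_{X_I}f_c$.

**Lemma 5.4.** *Let $\theta:=3^{-l-2}$. At every $(x,g)\in\mathbb R^n\times\mathcal G$ with $0<\lambda<1$, there is a set $I$ such that*
$$|f_c^\mu(x)-v_I|\le C(\lambda^{1+\theta}+\mu).$$

*Proof.* Put $r_j:=\lambda^{1-3^{-j}}$. One of the $l+1$ intervals $(r_{j+1},r_j]$, $1\le j\le l+1$, contains none of the numbers $d_i$. Denote it by $(r,R]$ and let $I:=\{i:d_i\le r\}$.

Let $z\in X_I$ and $w:=z-x$. For $i\in I$ we have $|K_iw|\le d_i\le r$, and for $i\notin I$ we have $d_i>R$. By Lemma 3.1, $w^\top\hat Bw\le C(r+\|w\|^2/R)$. The Cauchy–Schwarz inequality and (3.1) give
$$|\nabla f_c^\mu(x)^\top w|\le C\lambda\big(\sqrt r+\|w\|/\sqrt R\big). \tag{5.4}$$

First let $z$ minimize $f_c$ on $X_I$. Strong convexity, (2.1) and (5.4) imply
$$f_c^\mu(x)-v_I\le C\lambda\Big(\sqrt r+\frac{\|w\|}{\sqrt R}\Big)-\frac{\|w\|^2}{C}\le C\Big(\lambda\sqrt r+\frac{\lambda^2}R\Big).$$

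Next let $z$ be the orthogonal projection of $x$ onto $X_I$, so that $\|w\|\le Cr$. Expand $f_c^\mu(z)$ to first order at $x$. For $i\in I$, the remainder of $\psi$ is
$$\psi(0)-\psi(y_i)+u_i^\top y_i=\mu-\mu^2/d_i\le\mu .$$
For $i\notin I$, it is at most $Cr^2/R$ by Lemma 2.1(a). The remainder of the quadratic term is $O(r^2)$. With (2.1) and (5.4), this gives
$$v_I-f_c^\mu(x)\le C\Big(\mu+\lambda\sqrt r+\frac{r^2}R\Big).$$

Finally, $\lambda\sqrt r\le\lambda^{4/3}$, $\lambda^2/R=\lambda^{1+3^{-j}}$ and $r^2/R=\lambda^{1+3^{-j-1}}$. ∎

The two lemmas give the matching upper bound.

**Theorem 5.5.** *Let $A$ have full column rank. From every starting point in $\mathbb R^n\times\mathcal G$, and for every $0<\mu\le1$, pdNCG satisfies*
$$e_\mu(x^k)\le C\mu^{1/3}\qquad\text{for all }k\ge C\big(1+e_\mu(x^0)\big)\mu^{-2/3}.$$

*Proof.* We count the iterations with $\lambda\ge\mu^{2/3}$. By Lemma 5.3, at most $Ce_\mu(x^0)\mu^{-2/3}$ of them have $\lambda\ge1$.

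Fix $t=2^{-j}>\mu^{2/3}$ with $j\ge0$, and consider the iterations with $t/2\le\lambda<t$. By Lemma 5.4, their objective values lie in $2^l$ intervals of length $C(t^{1+\theta}+\mu)$. By monotonicity and Lemma 5.3, any two of these values differ by at least $t\mu^{2/3}/C$. The number of such iterations is therefore at most
$$C\big(1+t^\theta\mu^{-2/3}+\mu^{1/3}/t\big).$$
The sum over $t$ is $O(\mu^{-2/3})$.

Hence an iterate with $\lambda<\mu^{2/3}$ occurs within the stated number of steps. Since $\hat B\preceq(C/\mu)I$, this iterate satisfies $\|\nabla f_c^\mu\|^2\le C\lambda^2/\mu\le C\mu^{1/3}$. Strong convexity bounds $e_\mu$ there, and $e_\mu$ does not increase afterwards. ∎

Thus, for any sufficiently small fixed accuracy and starting points in the ball of radius $6$, the worst-case iteration count on problem (5.1) is $\Theta(\mu^{-2/3})$. No fixed problem with $A$ of full column rank has a larger order.

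## 6. Continuation

In continuation, $\mu$ is repeatedly multiplied by a factor $\omega\in(0,1)$, and each stage starts at the last iterate of the previous one. We keep $c$ fixed. The following theorem shows that this removes the power law. The matrix $A$ may be underdetermined, and the dual solution need not be unique.

**Theorem 6.1.** *Assume (1.2) and (1.3). For every $L>0$ there is $\rho<1$, independent of $\mu\in(0,1]$ and of $g\in\mathcal G$, such that one pdNCG iteration satisfies*
$$e_\mu(x^+)\le\rho\,e_\mu(x)\qquad\text{whenever }e_\mu(x)\le L\mu .$$
*Consequently, given $x^0$ and $\omega$, continuation from smoothing parameter $1$ needs only a bounded number of iterations per stage. It reaches $e_\mu\le\varepsilon$ in $O(1+\log(1/\mu)+\log(1/\varepsilon))$ iterations, for all $\mu,\varepsilon\in(0,1]$.*

*Proof.* By (1.3),
$$f_c(x)-f_c(x_c)=\tfrac12\|A(x-x_c)\|^2+c\sum_i\big(|y_i|-g_i^{*\top}y_i\big),$$
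and every term on the right is nonnegative. On the convex set $\mathcal L:=\{e_\mu\le L\mu\}$, the left-hand side is at most $(L+cl)\mu$ by (2.1). Hence $\mu\le d_i\le C\mu$ for $i\in\mathcal N$, and (1.2) gives $\|x-x_c\|\le C\sqrt\mu$.

For $i\notin\mathcal N$ it follows that $d_i\ge\max\{\mu,\ |K_ix_c|-C\sqrt\mu\}\ge1/C$. Define
$$G:=A^\top A+\mu^{-1}\sum_{i\in\mathcal N}K_i^\top K_i .$$
By (1.2), $G\succeq I/C$. By Lemma 3.1, both $\hat B$ and $\nabla^2f_c^\mu$ lie between $G/C$ and $CG$ throughout $\mathcal L$, for every $g\in\mathcal G$.

Strong convexity in the $G$-norm gives $e_\mu(x)\le C\lambda^2$. As long as the search ray stays in $\mathcal L$,
$$f_c^\mu(x+\beta\Delta x)\le f_c^\mu(x)-\beta\lambda^2+C\beta^2\lambda^2 .$$
This inequality also prevents the ray from leaving $\mathcal L$ before $\beta=1/C$. So the accepted step is bounded below, and the decrease is at least $\lambda^2/C\ge e_\mu(x)/C$. This proves the contraction.

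Now suppose that $e_\mu(x)\le\mu$ and $\omega\mu\le\mu'\le\mu$. By (2.1), $e_{\mu'}(x)\le(1+2cl)\mu'/\omega$. Take $L:=\max\{e_1(x^0),\ (1+2cl)/\omega\}$. Then $\lceil\log L/\log(1/\rho)\rceil$ iterations per stage bring the error below the current smoothing parameter. In the final stage, the same contraction reaches the accuracy $\varepsilon$. ∎

## 7. Conclusions

The dual variable of Chan, Golub and Mulet does not make the classical safeguards redundant. Without a line search, the method can cycle even for total-variation denoising. With backtracking alone, its worst-case iteration count on strongly convex problems has exact order $\mu^{-2/3}$. With backtracking and continuation together, the count is logarithmic in $1/\mu$ under (1.2) and (1.3). This gives a theoretical reason for the combination used in [7].

The exact exponent without continuation remains open for underdetermined $A$. So does the cost of continuation when strict complementarity fails.
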